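\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How far an equivalent phase response curve can follow the firing rate
under feedforward inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equivalent phase response curve (PRC) replaces an excitatory input and its
delayed inhibition by a single phase shift. This paper finds the range of
input rates over which that replacement can preserve the firing rate when the
delay is short. The oscillator has frequency $\omega$, Poisson input of rate
$r$, and a fixed delay $d$. Its two PRCs are equal and opposite, and vanish
linearly and symmetrically at the spike, as half sinusoids do. We prove that,
as $r$ grows, it first falls silent and then abruptly recovers the rate
$\omega$. The recovery has a Gaussian profile and occurs at
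$r_*\sim\log(1/\omega d)/(Hd)$, with $H$ explicit. As $d\to0$, a single PRC
gives the correct rate up to any fixed fraction of $r_*$. Across $r_*$, every
order-preserving PRC that is not refitted to each input rate has a worst-case
error of at least $(\frac12-o(1))\omega$. On the range $r\ge1/d$ this bound is
attained by an oscillator that ignores its input. For an open set of unequal
amplitudes the smallest error tends to infinity.
\end{abstract}

\section{Introduction}

Parallel fibers excite Purkinje cells directly, and inhibit them a few
milliseconds later through interneurons \cite{mittmann}. The theory of
synchronization by common random impulses \cite{nakao,arai} assumes instead
that each input acts once. Verduzco-Flores \cite{vf,vf2} proposed to close this
gap with an {\it equivalent PRC}, which combines the excitation and the delayed
inhibition in one phase shift. He gave several constructions, and concluded
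that the usual PRC methods apply when the delay is relatively small.

One of the tests in \cite{vf} calibrates the equivalent PRC at one input rate,
and then compares output rates over a fivefold range of inputs. This test
matters for synchrony, since sensory stimuli change the input rates, and cells
synchronize well only if their firing rates stay close. It was anticipated in
\cite{vf} that the constructions would deteriorate with longer delays and
faster inputs. It was left open where this happens, and whether a better
construction could avoid it.

Other work does not seem to answer these questions. Phase reductions for
colored noise \cite{goldobin,kurebayashi} can accommodate a delayed copy of the
input, but they assume weak forcing. Known failures of phase descriptions
\cite{lin,borgers} concern particular approximations, such as the infinitesimal
PRC, and do not bound the error of every possible curve. Balanced synaptic input
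is known to produce firing rates that rise and then fall \cite{kuhn}, through a
conductance effect that does not involve the delay.

This paper has two groups of results, both for a class of PRC shapes that
contains the half sinusoid of \cite{vf}. The first is an asymptotic formula for
the firing rate under fast balanced input, uniform over all delays. The
mechanism is as follows. Just after a spike, excitation multiplies the phase by
about $1+b$, and inhibition multiplies it by about $1-b$. A complete pair thus
contracts the phase, and fast input traps the oscillator near zero. Within a
window shorter than the delay, however, excitation and inhibition are
independent, and their effects cancel on average. Rare excursions out of the
trap then carry the whole natural rate $\omega$. An excursion takes a time
close to $\log(r/\omega)/(Hr)$, and the oscillator fires if it can finish before
its own inhibition arrives.

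The second group of results turns this formula into a limit on all
order-preserving equivalent PRCs, whatever their amplitude, and even if the
natural frequency is refitted and the synapses are heterogeneous. Their firing
rate cannot grow faster than proportionally to the input rate, so it cannot
follow the recovery. We obtain the threshold at which equivalence fails, and
the exact size of the unavoidable error.

The proofs borrow several ideas. The phase near zero is a random affine
recursion of the kind studied by Kesten \cite{kesten}. The Gaussian profile is
an analogue of Segerdahl's approximation for the time of ruin
\cite{segerdahl}; see \cite{bcdz} for passage times of affine recursions.
Integrating a likelihood ratio over the starting time of a rare event is a
device of Siegmund and Yakir \cite{sy}. The additional difficulty here is that
the input is not memoryless: the fluctuation that starts a spike returns later
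as inhibition.

\section{Models}

The first two subsections define the oscillators to be compared. The third
states the results.

\subsection{The oscillator with feedforward inhibition}

The phase $\theta$ is a real number that advances with velocity $\omega>0$.
Inputs form a Poisson process of rate $r$ on the whole time axis. Each input
produces an excitatory kick $\theta\mapsto\theta+\Delta_{exc}(\theta)$ at once,
and an inhibitory kick $\theta\mapsto\theta+\Delta_{inh}(\theta)$ after a delay
$d\ge0$. When $d=0$ the excitation acts first. We take
\begin{equation*}
\Delta_{exc}=b_eZ,\qquad \Delta_{inh}=-b_iZ,\qquad 0<b_e,b_i<1 .
\end{equation*}
Throughout the paper $Z$ has period 1, is $C^2$ on $[0,1]$, is positive on
$(0,1)$, and satisfies
\begin{equation}
Z(0)=Z(1)=0,\qquad Z'(0+)=1=-Z'(1-),\qquad |Z'|\le1. \label{eq:shape}
\end{equation}
A half sinusoid of amplitude $a_{exc}$ corresponds to
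$Z(\theta)=|\sin\pi\theta|/\pi$ and $b_e=\pi a_{exc}$.

Both kicks are increasing maps that fix the integers. A spike occurs when
$\theta$ reaches the next integer. Let $n(T)$ count the spikes up to time $T$
when $\theta(0)=0$. By monotonicity and stationarity, $En(T)$ is superadditive
and $En(T)+1$ is subadditive. Hence the firing rate
$\nu_d(r)=\lim En(T)/T$ exists, and for all $T>0$
\begin{equation}
En(T)\le T\nu_d(r)\le En(T)+1. \label{eq:fekete}
\end{equation}

\subsection{Equivalent oscillators, and a bound on their gain}

An {\it equivalent oscillator} has any frequency $\tilde\omega\ge0$ and any
finite family of 1-periodic PRCs $\Delta_j$ whose transition functions
$F_j(\theta)=\theta+\Delta_j(\theta)$ are nondecreasing. Each input selects an
index $j$ independently, with fixed probabilities, and applies $F_j$ at once.
These data may depend on $Z,b_e,b_i,\omega,d$, but they stay fixed while $r$
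varies. Continuity is not required, so one may also forbid backward crossings
of the integers, as is done in \cite{vf}. The firing rate is
$\tilde\nu(r)=\lim\theta(t)/t$.

An example is the frequency $\omega$ together with the PRC
\begin{equation*}
\Delta_0(\theta)=\Delta_{exc}(\theta)+
\Delta_{inh}\big(\theta+\Delta_{exc}(\theta)\big).
\end{equation*}
This is the first version of the equivalent PRC in \cite[Section 2.3]{vf},
taken at zero delay. Its firing rate is $\nu_0(r)$.

For a set $R$ of input rates, the best attainable error is
\begin{equation*}
\mathcal E_d(R)=\inf\ \sup_{r\in R}|\nu_d(r)-\tilde\nu(r)|,
\end{equation*}
where the infimum is over all equivalent oscillators. The following lemma is a
form of the familiar monotonicity of rotation numbers.

\begin{lemma}\label{lem:gain}
For every equivalent oscillator, $\tilde\nu(r)/r$ is nonincreasing. Hence, for
$0<r_1<r_2$,
\begin{equation}
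\mathcal E_d(\{r_1,r_2\})\ge
\frac{r_1\nu_d(r_2)-r_2\nu_d(r_1)}{r_1+r_2}. \label{eq:two}
\end{equation}
\end{lemma}

\begin{proof}
The phase after the $k$-th input obeys
$\theta_k=F_{j_k}(\theta_{k-1}+\tilde\omega e_k/r)$, where the $e_k$ are
independent unit exponential variables. Use the same $e_k$ and $j_k$ for all
$r$. By induction $\theta_k$ is nonincreasing in $r$. So is
$\tilde\nu(r)/r=\lim\theta_k/k$, which exists and is constant almost surely by
the subadditive ergodic theorem. If both errors are at most $e$, it follows
that $r_1(\nu_d(r_2)-e)\le r_2(\nu_d(r_1)+e)$.
\end{proof}

\subsection{The firing rate and the best equivalent PRC}

In the balanced case $b_e=b_i=b$, define
\begin{align*}
H&=(1+b)\log(1+b)+(1-b)\log(1-b)>0,\\
V&=(1+b)\log^2(1+b)+(1-b)\log^2(1-b).
\end{align*}
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:rate}
Fix $Z$ as in (\ref{eq:shape}) and $b_e=b_i=b$. As $r/\omega\to\infty$,
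\begin{equation*}
\frac{\nu_d(r)}{\omega}=
\Phi\left(\frac{Hrd-\log(r/\omega)}{\sqrt{Vrd}}\right)+o(1),
\end{equation*}
uniformly over $d\ge0$. At $d=0$ the main term is read as zero.
\end{theorem}

\begin{theorem}\label{thm:best}
Fix $Z$ as in (\ref{eq:shape}), $\omega$, and $b_e=b_i=b$. Put
\begin{equation*}
r_*=\frac{1}{Hd}\log\frac1{\omega d},
\end{equation*}
and let $d\to0$.
\begin{enumerate}
\item[(a)] For fixed $0<x<1$, $\mathcal E_d\big((0,xr_*]\big)\to0$. The PRC
$\Delta_0$ attains this limit.
\item[(b)] For fixed $x>1$, and any sets with
$[r_*/x,xr_*]\subset R_d\subset[1/d,\infty)$,
\begin{equation*}
\mathcal E_d(R_d)\to\omega/2 .
\end{equation*}
The oscillator with frequency $\omega/2$ and zero PRC attains this limit.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:amp}
Fix $Z$ as in (\ref{eq:shape}), $\omega$, $b_e$ and $b_i$.
\begin{enumerate}
\item[(a)] If $b_e<b_i$, then $\mathcal E_d\big((0,\infty)\big)\to0$ as
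$d\to0$. The PRC $\Delta_0$ attains this limit.
\item[(b)] If $b_i<b_e<b_i/(1-b_i)$, there are constants $c>0$ and
$0<x_1<x_2$ such that, with $r_j=x_jd^{-1}\log(1/\omega d)$ and $d>0$ small
enough,
\begin{equation*}
\mathcal E_d(\{r_1,r_2\})\ge\omega\,(\omega d)^{-c}.
\end{equation*}
\end{enumerate}
\end{theorem}

\section{Analysis of the firing rate with delayed inhibition}

This section proves Theorem \ref{thm:rate}. We first discard excursions that
are too rare to matter, then find how long the remaining ones take, and finally
count them from below and from above.

\subsection{Details of the scaling}

We measure time in units of $1/r$, and put
\begin{equation*}
\eta=\omega/r,\qquad m=rd,\qquad L=\log(1/\eta),\qquad J=\nu_d(r)/r .
\end{equation*}
The phase velocity is now $\eta$, the delay is $m$, and
$\nu_d(r)/\omega=J/\eta$. Limits are taken as $L\to\infty$. All error terms and
all positive constants $c,C$ are uniform in $m$. Paths are right-continuous.

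The input is a unit Poisson process $N$. An interval $U$ contains
$N_e(U)=N(U)$ excitatory kicks and $N_i(U)=N(U-m)$ inhibitory kicks. We use
three standard tools.

{\it Exponential moments.} Campbell's formula \cite{lp} states that
$\log E\exp\int\varphi\,dN=\int(e^\varphi-1)$. For bounded $f_e,f_i\ge0$ with
bounded support it gives
\begin{multline}
\log E\exp\Big(\int f_e\,dN_e-\int f_i\,dN_i\Big)
=\int\big(e^{f_e}+e^{-f_i}-2\big)\\
-\int\big(e^{f_e(t)}-1\big)\big(1-e^{-f_i(t+m)}\big)\,dt. \label{eq:camp}
\end{multline}
The last integral is nonnegative, so these moments are at most their values for
independent excitation and inhibition.

{\it Change of measure.} On a window of length at most $m$, the processes $N_e$
and $N_i$ are independent unit Poisson processes. Let $p$ be predictable for
them, with values in a compact subset of $[0,1)$. Let $W$ be the product of
$1+p$ over the excitatory kicks and $1-p$ over the inhibitory kicks of the
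window. Then $EW=1$, and under the measure with density $W$ the two intensities
are $1+p$ and $1-p$ \cite[Chapter VI]{bremaud}. Inputs that cause no kick in
the window keep their law.

{\it Fluctuations.} Put $\lambda=\log^2L$. Let $M$ be a compensated sum of
bounded jumps with bounded intensity, on an interval of length at most $L^3$.
Bernstein's inequality for martingales and a union bound give, with probability
$1-O(1/L)$,
\begin{equation}
|M_{t'}-M_t|\le\lambda\sqrt{1+t'-t}\quad\text{for all }t\le t'. \label{eq:reg}
\end{equation}

\subsection{Climbs out of the trap}

In this subsection we assume only $(1+b_e)(1-b_i)<1$, and phases are taken
modulo 1. Put $h=\eta L^2$. A {\it climb} is an upcrossing $(s,t]$ from $h$ to
$L^{-2}$. That is, $t$ is the first time the phase is at least $L^{-2}$ after
having been at most $h$, and $s$ is the supremum of the earlier times at which
it was at most $h$. Every interspike interval contains a climb.

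Let $\alpha=\log(1+b_e)$ and $\beta=-\log(1-b_i)$. At phases up to $2L^{-2}$,
the two kicks multiply the phase by at most $e^\alpha$ and $e^{-\beta_L}$, for
some $\beta_L=\beta-O(L^{-2})$. Define
\begin{equation*}
S(U)=\alpha N_e(U)-\beta_LN_i(U)+|U|/L^2 .
\end{equation*}
Above $h$ the velocity satisfies $\eta\le\theta/L^2$. Therefore
\begin{align}
\theta_t&\le\theta_se^{S(s,t]}+\eta\int_s^te^{S(z,t]}dz
&&\text{if $\theta<L^{-2}$ on $(s,t)$}, \label{eq:lin1}\\
\theta_t&\le\theta_se^{S(s,t]}
&&\text{if $h\le\theta<L^{-2}$ on $(s,t)$}. \label{eq:lin2}
\end{align}
A climb has $h\le\theta_s\le2h$, and so
\begin{equation}
S(s,t]\ge L-5\log L. \label{eq:climb}
\end{equation}

For fixed $\gamma>0$, let
\begin{equation*}
\psi(\gamma)=(1+b_e)^\gamma+(1-b_i)^\gamma-2,\qquad
\chi(\gamma)=1-\big((1+b_e)(1-b_i)\big)^\gamma>0 .
\end{equation*}
If $|U|=k$, equation (\ref{eq:camp}) yields
\begin{equation}
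\log Ee^{\gamma S(U)}=\min(k,m)\psi(\gamma)-(k-m)_+\chi(\gamma)+O(k/L^2).
\label{eq:mgf}
\end{equation}

We count climbs by applying the exponential Markov inequality to
(\ref{eq:climb}), and summing over the unit cells that contain the endpoints.
Maximizing over the position of an endpoint in its cell changes the function
$\varphi$ in Campbell's formula by a bounded amount on a set of bounded length.
This costs a constant factor. The same is true of multiplicity, because at most
$1+N_e(U)\le e^{N_e(U)}$ climbs start in a unit cell $U$. Thus the expected
number of climbs per unit time with duration in $[k,k+1)$ is at most
\begin{equation}
L^C\eta^\gamma
\exp\big(\min(k,m)\psi(\gamma)-(k-m)_+\chi(\gamma)+Ck/L^2\big).
\label{eq:count}
\end{equation}
Summing over $k$ proves the following.

\begin{lemma}\label{lem:silent}
Fix $\gamma>0$. If $\psi(\gamma)<0$, then $J\le L^C\eta^\gamma$ for all $m$.
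If $\psi(\gamma)\ge0$, then $J\le L^C\eta^\gamma e^{m\psi(\gamma)}$ for
$m\le L^2$.
\end{lemma}

\subsection{Typical climbs in the balanced case}

For the rest of this section $b_e=b_i=b$, so that $\psi(1)=0$ and
$\psi'(1)=H$. Define
\begin{equation*}
\tau=L/H,\qquad g(t)=\Phi\big((Ht-L)/\sqrt{Vt}\big).
\end{equation*}
The function $g$ is increasing, and $g'=O(L^{-1/2})$ on $[\tau/4,3\tau]$. We
must prove that $J/\eta=g(m)+o(1)$.

If $m\le3\tau/4$, Lemma \ref{lem:silent} with $\gamma$ slightly above 1 gives
$J\le\eta^{1+c}$, and also $g(m)=o(1)$. So assume $m\ge3\tau/4$, and put
$\ell=\min(m,2\tau)$. Then $g(\ell)=g(m)+o(1)$. We use the scales
\begin{equation*}
u=L^{1/10}\ \ll\ w=L^{1/6}\ \ll\ a=L^{1/5}\ \ll\ t_1=L^{2/9}\ \ll\ L^{1/4},
\end{equation*}
and the constant $\mu=-\psi(1/2)>0$. A climb $(s,t]$ with $s\ge L^2$ is
{\it typical} if:
\begin{enumerate}
\item[(i)] $\tau/2\le t-s\le\ell+u$;
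\item[(ii)] $N_e(s,t]>(1+b/2)(t-s)$;
\item[(iii)] the phase modulo 1 is below $L^{-2}$ on $[s-L^2,s]$;
\item[(iv)] $S(z,s]\le-\mu(s-z)$ for $s-L^2\le z\le s-u$;
\item[(v)] $N_e(s-2w,s+t_1]\le L^{1/4}/2$ and $N_e(t-2w,t]\le a/2$;
\item[(vi)] $S(z,z']<a/2$ whenever $t\le z\le t+L^2$ and $z'>z$.
\end{enumerate}

\begin{lemma}\label{lem:typ}
The long-run expected number of atypical climbs per unit time is $o(\eta)$.
\end{lemma}

\begin{proof}
For (i) we sum (\ref{eq:count}). Durations below $\tau/2$ contribute at most
$\eta^{1+c}$, by taking $\gamma$ slightly above 1. Durations above $2\tau$
contribute at most $\eta^{1+c}$, by taking $\gamma$ slightly below 1. Durations
above $m+u$ contribute at most $L^C\eta e^{-cu}$ when $m\le2\tau$, by taking
$\gamma=1$. Using $\gamma=1$ for the remaining durations shows that the total
rate of climbs is at most $L^C\eta$.

Now assume (i). We repeat the count with $\gamma=1$, adding one term to the
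exponent $S(s,t]$ and bounding its moment by (\ref{eq:camp}). It suffices to
gain a factor smaller than every power of $1/L$.

If (ii) fails, add the nonnegative term
$\epsilon[(1+b/2)(t-s)-N_e(s,t]]$, with $0<\epsilon<\alpha$. The logarithmic
moment per unit time changes by $(1+b)(e^{-\epsilon}-1)+\epsilon(1+b/2)$, which
is negative for small $\epsilon$. The gain is $e^{-c\tau}$.

If (iv) fails at $z$, add the positive term $\frac12[S(z,s]+\mu(s-z)]$. The gain
is $Ce^{-\mu u/2}$.

If (v) fails, add the offending count minus its bound. The gain is
$e^{Ct_1-L^{1/4}/2}$ or $e^{Cw-a/2}$.

If (vi) fails, add $\frac12[S(z,z']-a/2]$. The sum over the cell of $z'$
converges because $\psi(1/2)<0$, and the gain is $e^{-a/4}$.

It remains to count climbs that satisfy (i) and (ii) but not (iii). Call the
first time after a climb at which the phase modulo 1 is at most $h$ a
{\it landing}. Landings are stopping times of $N$, and their rate is at most
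$L^C\eta$. A climb violating (iii) starts within time $L^2$ after a landing.
By (i) and (ii), the $2L^2$ time units after that landing contain an interval
$U$ with $|U|\ge\tau/2$ and $N(U)>(1+b/2)|U|$. By the strong Markov property of
$N$, this has conditional probability at most $\eta^c$. At most $L^2$ such
climbs follow one landing in this way, so their rate is at most
$L^C\eta^{1+c}$.
\end{proof}

\subsection{The duration of an excursion}

Here we study an auxiliary process $X$ in $(0,1]$. It starts at $y$ and
receives independent unit Poisson streams of excitatory and inhibitory kicks.
Between kicks $\dot X=\kappa X$, where $\kappa$ is $0$ or $L^{-2}$. It is frozen
if it reaches 1. Its law is $P_y$. Define
\begin{equation*}
p(x)=\frac{bZ(x)}{x},\qquad q(x)=\frac{bZ(x)}{1-x},\qquad
v(x)=\log\frac{x}{1-x}.
\end{equation*}
By (\ref{eq:shape}), $0\le p,q\le b$ and $c_1=\inf(p+q)^2>0$. A kick multiplies
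$X$ by $1\pm p$ and $1-X$ by $1\mp q$. We write $v_t=v(X_t)$, with
$v(1)=\infty$, and define $h_1$ by $v(h_1)=-a$.

Let $W_t$ be the product of the factors $1\pm p$ up to time $t$, and let
$\tilde P_y$ be the measure with this density. Since
$X_t\le ye^{\kappa t}W_t$, every event $B$ determined by time $t\le3\tau$
satisfies
\begin{equation}
P_y(B)\le(1+o(1))\,y\,\tilde E_y[1_B/X_t]. \label{eq:tilt}
\end{equation}

\begin{lemma}\label{lem:spine}
Uniformly for $|\log y+L|\le L^{1/4}$ and $\tau/2\le t\le2\tau$,
\begin{equation}
\tilde P_y(v_t>a)=g(t)+O(L^{-1/4}),\qquad
\tilde P_y(|v_t|\le a)=O(L^{-1/4}). \label{eq:spine}
\end{equation}
Moreover, for large $L$,
\begin{equation}
P_x(X_{t_1}\ge h_1)\le3x\qquad\text{for }h_1\le x\le1. \label{eq:decide}
\end{equation}
\end{lemma}

\begin{proof}
The jumps of $v$ are bounded. Under $\tilde P_y$ their compensator has density
\begin{equation*}
(1+p)\log\frac{1+p}{1-q}+(1-p)\log\frac{1-p}{1+q}\ \ge\ (p+q)^2\ \ge\ c_1 .
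\end{equation*}
The first inequality is Pinsker's, for the Bernoulli laws with parameters
$(1+p)/2$ and $(1-q)/2$. The motion between kicks does not decrease $v$. So by
(\ref{eq:reg}), with probability $1-O(1/L)$,
\begin{equation}
v_{t'}\ge v_t+\tfrac12c_1(t'-t)-C\lambda^2
\quad\text{for all }t\le t'\le3\tau. \label{eq:up}
\end{equation}

Let $\sigma$ be the first time that $X\ge L^{-3}$, so $v_\sigma=O(\log L)$. Let
$Q$ start at $v(y)$, and jump by $\alpha$ at rate $1+b$ and by $-\beta$ at rate
$1-b$. Its mean and variance grow at rates $H$ and $V$. Before $\sigma$ the jump
rates and jump sizes of $v$ differ from those of $Q$ by $O(L^{-3})$, and the
velocity of $v$ is $O(L^{-2})$. We can therefore couple the two processes so
that $|v-Q|\le1$ up to time $\min(\sigma,3\tau)$, with probability $1-O(1/L)$.
By (\ref{eq:reg}), $Q$ never falls by more than $C\lambda^2$ before time
$3\tau$, with the same probability. Outside these exceptional events,
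\begin{equation*}
\{Q_t\ge0\}\subset\{\sigma\le t\}\subset\{Q_t\ge-\lambda^3\}.
\end{equation*}
The Berry--Esseen theorem for $Q_t$ now gives
$\tilde P_y(\sigma\le t)=g(t)+O(L^{-1/4})$ on $[\tau/4,3\tau]$. By
(\ref{eq:up}), $\sigma\le t-4a/c_1$ implies $v_t>a$, and $\sigma>t+4a/c_1$
implies $v_t<-a$. Since $g'=O(L^{-1/2})$, this proves (\ref{eq:spine}).

For (\ref{eq:decide}) put $f(x)=\sqrt{x(1-x)}$. The inequality
$\sqrt{AB}\le(A+B)/2-(A-B)^2/16$, valid for $A,B\in[0,2]$, gives
\begin{equation*}
\sqrt{(1+p)(1-q)}+\sqrt{(1-p)(1+q)}-2\le-c_1/8 .
\end{equation*}
Between kicks $\log f(X)$ grows at rate at most $\kappa/2$. Hence
$E_xf(X_t)\le e^{-c_1t/10}$. Also $E_xX_t\le xe^{\kappa t}$. Markov's inequality,
applied separately above and below $1/2$, gives
\begin{equation*}
P_x(X_{t_1}\ge h_1)\le2xe^{\kappa t_1}+(2/h_1)^{1/2}e^{-c_1t_1/10}.
\end{equation*}
The last term is $o(h_1)$ because $t_1\gg a$.
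\end{proof}

\subsection{A lower bound for the firing rate}\label{sec:lower}

Start the oscillator at $\theta_0=0$, and let $T=L^2+L^{3/2}$. Let $\hat s$ be
the least integer $k\ge0$ with $N(k,k+u]\ge(1+b/2)u$. For each multiple $z$ of
$w$ in $[0,L^2]$ define
\begin{equation*}
A_z=\{n(T)\ge1,\ \hat s\in(z,z+w]\}.
\end{equation*}
These events are disjoint. We show that $P(A_z)\ge\eta w(g(\ell)-o(1))$,
uniformly in $z$. Summing and using (\ref{eq:fekete}) then gives
$J/\eta\ge g(\ell)-o(1)$.

Let $X$ start from 0 at time $z$ and receive the same kicks as $\theta$. Give
it velocity $\eta$ during $(z,z+w]$ and velocity zero afterwards, and freeze it
at 1. Then $X\le\theta$. Let $W^s$ be the product of the factors $1\pm p(X)$
over the kicks in $(s,z+\ell]$, with $X$ evaluated just before each kick.
Variation of constants gives the exact identity
\begin{equation*}
\eta\int_z^{z+w}1_{\{X_s<1\}}W^s\,ds=X_{z+\ell}\le1 .
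\end{equation*}
Since $\ell\le m$, each $W^s$ is the density of a probability measure $P^s$.
Multiplying by $1_{A_z}$ and taking expectations,
\begin{equation*}
P(A_z)\ge\eta\int_z^{z+w}P^s(A_z,\ X_s<1)\,ds .
\end{equation*}
It suffices to show that the integrand is at least $g(\ell)-o(1)$ for
$z+2u\le s\le z+w-2u$. In the following three steps we discard events of
$P^s$-probability $o(1)$.

{\it The phase comes close to 1.} There are at most $a$ kicks in $(z,z+w]$. So
$X<L^{-3}$ there, and $|\log X_{z+w}+L|\le L^{1/4}$. From time $z+w$ to
$z+\ell$, the process $X$ has the law $\tilde P_y$ with $y=X_{z+w}$ and
$\kappa=0$. By Lemma \ref{lem:spine}, $v(X_{z+\ell})>a$ with probability
$g(\ell)-o(1)$.

{\it The input reveals the starting time.} Under $P^s$ the inputs in
$(s,z+\ell]$ have intensity $1+p$. Those in $(s-m,z+\ell-m]$, observed through
their inhibitory kicks, have intensity $1-p$. The remaining inputs are unit
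Poisson. Apply (\ref{eq:reg}) to these three parts. For all intervals $U$ in
$[0,T]$ or $[-m,T-m]$ we get
\begin{equation*}
N(U)\le(1+b)|U|+C\lambda\sqrt{1+|U|}.
\end{equation*}
The factor $1+b$ can be replaced by 1 if $U$ lies before $s$. If $U$ lies after
$z+\ell$, then also $N(U)\ge|U|-C\lambda\sqrt{1+|U|}$. On $(s,z+w]$ the
intensity is $1+b-o(1)$. Since $u\gg\lambda^2$, it follows that
$s-u\le\hat s\le s+1$, and so $\hat s\in(z,z+w]$.

{\it The pending inhibition does not prevent the spike.} We have
\begin{equation*}
(1+b)\alpha<b+b^2/2<\beta .
\end{equation*}
Choose $\beta'$ strictly between $(1+b)\alpha$ and $\beta$. As $q(1-)=b$, there
is $\bar\theta<1$ such that on $[\bar\theta,1)$ an excitatory kick raises
$-\log(1-\theta)$ by at least $\beta'$. An inhibitory kick lowers it by at most
$\alpha$. Suppose that $v(X_{z+\ell})>a$ and $n(T)=0$. For as long as the phase
stays above $\bar\theta$, the counts above give
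\begin{equation*}
-\log(1-\theta_{z+\ell+t})\ge
a+\big(\beta'-(1+b)\alpha\big)t-C\lambda\sqrt{1+t}\ge a/2+ct .
\end{equation*}
So the phase never falls below $\bar\theta$, and $1-\theta\le\eta^2$ on
$[T-1,T]$. That interval contains $O(\lambda)$ kicks, and hence a gap of length
$1/L$ without kicks. In this gap the phase advances by $\eta/L>\eta^2$, which
contradicts $n(T)=0$. This completes the lower bound.

\subsection{An upper bound for the firing rate}

Assign to each spike the last climb before it. By Lemma \ref{lem:typ} we need
only count spikes whose climb is typical. Divide time into slots of length $w$.
By (i), at most one such climb starts in each slot. We show that this has
probability at most $\eta w(g(\ell)+o(1))$, which gives
$J/\eta\le g(\ell)+o(1)$.

Shift time so that the slot is $(0,w]$, and suppose that such a climb $(s,t]$
starts there. Subtract an integer so that $\theta_s\in[h,2h]$. The phase remains
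at least $h$ from then on, because this is the last climb before the spike. Put
$t_2=\ell-u$ and $t_3=t_2+t_1$. By (i), $t_1<t\le t_2+2w<t_3$.

{\it The beginning of the climb.} By (iii), we can apply (\ref{eq:lin1}) on
$(s-L^2,s]$. By (iv), the initial term and the part of the integral before
$s-u$ add up to at most $\eta\le\theta_s/L^2$. Continuing with (\ref{eq:lin2})
up to time $t_1$, we obtain
\begin{equation*}
h\le\theta_{t_1}\le Y:=(1+L^{-1})\,\eta\int_{-u}^{w}e^{S(z,t_1]}\,dz .
\end{equation*}
By (\ref{eq:mgf}), $EY=(1+o(1))\eta w$. By (v), the event
$D=\{|\log Y+L|\le L^{1/4}\}$ occurs.

{\it The end of the climb.} We claim that $\theta_z\ge h_1$ for $z=t_2$ and for
$z=t_3$. Otherwise let $z'$ be the next time at which $\theta\ge L^{-2}$. Then
(\ref{eq:lin2}) gives $S(z,z']\ge a-2\log L$. If $z\ge t$, this contradicts
(vi). If $z<t$, then $z'=t$ and $z\ge t-2w$, which contradicts (v) since
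$\alpha<1$.

On $D$, start $X$ from $Y$ at time $t_1$, with $\kappa=L^{-2}$ and the same kicks
as $\theta$. Since $\theta\ge h$, we have $X\ge\min(\theta,1)$. It is therefore
enough to bound
\begin{equation}
P\big(D,\ X_{t_2}\ge h_1,\ X_{t_3}\ge h_1\big). \label{eq:goal}
\end{equation}

{\it Separating the dependent inputs.} Call the kicks in $(-u,t_1]$,
$(t_1,t_2]$ and $(t_2,t_3]$ early, middle and late. Since $t_2-m\le-u$ and
$t_3-m<t_1$, the middle kicks form two independent streams, and are independent
of the early and late kicks together. Given the latter, $X$ has the law $P_Y$
on $[t_1,t_2]$. By (\ref{eq:tilt}) and (\ref{eq:spine}), the case
$X_{t_2}>1-h_1$ contributes at most $(g(\ell)+o(1))EY$ to (\ref{eq:goal}).

In the remaining case $|v(X_{t_2})|\le a$, and $X_{t_2}\in(x/2,x]$ for one of
the $O(a)$ numbers $x=2^{-j}\in[h_1,1]$. Let $B_x$ be the event that the process
started from $x$ at time $t_2$ is at least $h_1$ at time $t_3$. This event
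depends only on the late kicks, and it must occur by monotonicity. By
(\ref{eq:tilt}) and (\ref{eq:spine}), the contribution of $x$ is at most
\begin{equation*}
CL^{-1/4}\,x^{-1}E[Y1_{B_x}] .
\end{equation*}
The only inputs that affect both $Y$ and $B_x$ are those in
$(-u,t_1]\cap(t_2-m,t_3-m]$. They act on $Y$ as excitation and on $B_x$ as
inhibition. After the other inputs are integrated out, $Y$ is an increasing
function of these inputs and $1_{B_x}$ is a decreasing one. The Harris
inequality states that an increasing and a decreasing square-integrable
function of a Poisson process have nonpositive covariance
\cite[Chapter 20]{lp}. Together with (\ref{eq:decide}), it gives
$E[Y1_{B_x}]\le3x\,EY$. The sum over $x$ is thus at most
$CaL^{-1/4}EY=o(\eta w)$. This proves the upper bound, and with it Theorem
\ref{thm:rate}. \qed

\section{Consequences for equivalent PRCs}

\subsection{The effect of the input rate}

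We return to the original units. First we check that, for any amplitudes and
any fixed $K$,
\begin{equation}
\sup_{r\le K\omega}|\nu_d(r)-\nu_0(r)|\to0\qquad\text{as }d\to0. \label{eq:cont}
\end{equation}
Fix $T$, and drive both oscillators with the same input, which has $k$ points
in $[-d,T]$. Outside an event of probability $O(d)$, these points are more than
$d$ apart and avoid $[-d,0]\cup[T-d,T]$. Postponing an inhibitory kick by $d$
then changes the phase by at most $\omega d$, and every kick is 2-Lipschitz. The
phases at time $T$ thus differ by at most $\omega d\,k4^k$. On the exceptional
event they differ by at most $4k$. So the expected difference tends to zero,
uniformly for $r\le K\omega$. By (\ref{eq:fekete}) each firing rate is within
$1/T$ of the corresponding $E\theta(T)/T$. Letting $T\to\infty$ gives
(\ref{eq:cont}).

\begin{proof}[Proof of Theorem \ref{thm:best}]
The ratio $Hrd/\log(r/\omega)$ is increasing for $r\ge e\omega$, and at $r=xr_*$
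it tends to $x$.

Let $x<1$ and $\epsilon>0$. By Theorem \ref{thm:rate} there is a $K$ such that,
for small $d$, both $\nu_d$ and $\nu_0$ are at most $\epsilon\omega$ on
$[K\omega,xr_*]$. Together with (\ref{eq:cont}) this proves (a).

For (b), take $r_1=(1-\epsilon)r_*$ and $r_2=(1+\epsilon)r_*$, which lie in
$R_d$ for small $\epsilon$. Theorem \ref{thm:rate} gives $\nu_d(r_1)\to0$ and
$\nu_d(r_2)\to\omega$. By (\ref{eq:two}),
$\liminf\mathcal E_d(R_d)\ge(1-\epsilon)\omega/2$, and $\epsilon$ is arbitrary.
Conversely, Theorem \ref{thm:rate} gives $0\le\nu_d(r)\le(1+o(1))\omega$
uniformly for $r\ge1/d$. The constant rate $\omega/2$ therefore has error at
most $(\frac12+o(1))\omega$.
\end{proof}

\subsection{The effect of unequal amplitudes}

\begin{proof}[Proof of Theorem \ref{thm:amp}]
In both cases $(1+b_e)(1-b_i)<1$, so Lemma \ref{lem:silent} applies.

In (a) we have $\psi(1)=b_e-b_i<0$, so $\psi(\gamma)<0$ for some $\gamma>1$.
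Hence $\nu_d(r)\to0$ as $r\to\infty$, uniformly in $d\ge0$. Together with
(\ref{eq:cont}) this proves (a).

For (b) we use the scaled units. Lemma \ref{lem:silent} with $\gamma=2$ gives
$J=o(\eta)$ when $m\le L/(2\psi(2))$. We claim that $J\ge\eta^{1-c}$ when
$m\ge T:=8L/c_1$, where $p$, $q$ and $c_1$ are defined with $b=b_i$.

Start the phase at 0 and freeze it at 1. Change the intensities on $(1,T]$ to
$1\pm p(\theta)$, with density $W$. The excitatory jumps of $v(\theta)$ are
bounded, and are larger than in the balanced case. So the argument for
(\ref{eq:up}) applies on $[1,T]$. Under the new measure, with probability
$1-o(1)$, we have $\eta/L\le\theta_1\le\eta L$ and $v(\theta)\ge2L$ on
$[T-1,T]$. The gap argument of Section \ref{sec:lower} then gives $\theta_T=1$.

On this event, let $k$ count the excitatory kicks after time 1 that arrive at
phases at most $1/2$. Each of them at most doubles the phase, so
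$2^k\eta(L+T)\ge1/2$, and $k\ge L$ for large $L$. At each of these kicks the
phase is multiplied by $1+pb_e/b_i$, while $W$ is multiplied by $1+p$. The ratio
of these factors is at least a constant $\Lambda>1$, and at all other kicks it
is at least 1. Thus $1\ge\theta_1W\Lambda^L$. Changing the measure back,
\begin{equation*}
P(n(T)\ge1)\ge(1-o(1))\,\eta\Lambda^L/L ,
\end{equation*}
and the claim follows from (\ref{eq:fekete}).

Finally choose $x_2=16/c_1$ and $0<x_1<\min\{x_2,1/(4\psi(2))\}$. At both rates
$r_j$ we have $L\sim\log(1/\omega d)$ and $m\sim x_jL$. So $\nu_d(r_1)\to0$ and
$\nu_d(r_2)\ge\omega(\omega d)^{-c}$. Equation (\ref{eq:two}) gives (b), with a
smaller $c$.
\end{proof}

\section{Discussion}

At zero delay an exact equivalent PRC exists. For balanced PRCs satisfying
(\ref{eq:shape}), we have shown that its accuracy for the firing rate extends to
short delays up to the input rate $r_*$, and that no fixed order-preserving PRC
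extends it further.

\subsection{When is a delay short?}

It is not enough for the delay to be short compared with the period. In the
balanced case it must also be shorter than the time $\log(r/\omega)/(Hr)$ in
which a fluctuation carries the phase out of the trap. For small amplitudes
$H\approx b^2$, so the condition is roughly $b^2rd<\log(r/\omega)$. The failure
does not depend on exact balance. A small excess of excitation makes the error
unbounded, whereas an excess of inhibition removes it.

\subsection{What do the bounds leave open?}

The results are asymptotic, and they do not conflict with the simulations in
\cite{vf}, which use input rates up to 1.2 kHz. With amplitude $2/30$,
$\omega=50$ Hz and $d=1$ ms, the leading-order formula gives $r_*\approx68$
kHz. Whether a real Purkinje cell reaches the corresponding regime depends on
its synaptic amplitudes, and on how well a phase model describes it under fast
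input.

The positive statements concern only the firing rate, and for $r\gg\omega$ they
say that both oscillators are nearly silent. They do not assert that measures
of synchrony agree. The lower bounds do not cover PRCs that reverse the order of
phases, or PRCs recomputed for each input rate. We have also not treated shapes
with a quadratic zero at the spike, distributed delays, or amplitudes with
$(1+b_e)(1-b_i)\ge1$. Within the cases treated, a reduced model that is to
cross $r_*$ must give up one of the properties used in Lemma \ref{lem:gain}.
Keeping some memory of the pending inhibition seems the most natural choice.

\end{document}
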